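# Deterministic and randomized oracle complexity of the penalty problem in spectral hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Qian and Pan relax spectral hashing to a smooth box-penalized problem on a restricted Stiefel manifold, and reach an $\epsilon$-stationary point in $O(\epsilon^{-2})$ gradient iterations. We study how far this rate can be improved. Fixing the code length and the penalty parameters, we count the products with the $n\times n$ Laplacian needed to find an $\epsilon$-stationary point that is no worse than a given starting point. For graphs with nonnegative weights and bounded weighted degrees, every deterministic method needs $\Omega(\epsilon^{-2})$ products, whereas a randomized method needs only $O(\epsilon^{-1}\log^{3/2}n)$. This method solves one explicit nonconvex subproblem globally. With local solves only and a bounded initial gap, it needs $O(\epsilon^{-4/3}\log n)$ products. If weights of both signs are allowed, with bounded absolute degrees, the upper bounds persist and we prove a randomized lower bound of $\Omega(\epsilon^{-1})$. If only the spectral norm is bounded, randomized methods also need $\Omega(\epsilon^{-2})$ products. All lower bounds hold in dimension polynomial in $1/\epsilon$.

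## 1. Introduction

Let $W$ be a symmetric $n\times n$ weight matrix with zero diagonal, let $e$ denote the vector of all ones, and let $A=\mathrm{Diag}(We)-W$. Spectral hashing [18] with $r<n$ bits is the binary orthogonal problem

$$
\min_{B\in\{-1,1\}^{n\times r}}\ \mathrm{tr}(B^\top AB)\quad\text{s.t.}\quad B^\top B=nI_r,\quad B^\top e=0. \tag{1}
$$

Xiao, Qian and Pan [19] approach (1) through the penalty problem

$$
\min_{X\in\mathcal B_e(n,r)}\ \Theta(X):=\mathrm{tr}(X^\top AX)+\rho\,\mathrm{env}_{\gamma h}(X). \tag{2}
$$

Here $\mathcal B_e(n,r):=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r,\ X^\top e=0\}$, the function $h$ is the $\ell_1$-distance to the box $[-1/\sqrt n,1/\sqrt n]^{n\times r}$, $\mathrm{env}_{\gamma h}$ is its Moreau envelope, and $\rho,\gamma>0$. Their manifold gradient method, MGBO, accepts only iterates whose value is at most that of the starting point $X^0$. It reaches gradient norm $\epsilon$ in $O(\epsilon^{-2})$ iterations [19, Theorem 4]. Accordingly, we call $X\in\mathcal B_e(n,r)$ an *$\epsilon$-solution* if

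$$
\|\mathrm{grad}\,\Theta(X)\|_F\le\epsilon\quad\text{and}\quad\Theta(X)\le\Theta(X^0). \tag{3}
$$

The rate $\epsilon^{-2}$ is the generic one for smooth nonconvex optimization. Problem (2), however, has much structure. Its penalty is known and separable, and its only unknown part is the quadratic form of a graph. We ask whether this structure permits a better rate.

A value or gradient of $\Theta$ costs $r$ products $x\mapsto Ax$, so we count these products. Consider three nested classes of matrices:

- $\mathcal L_+$, where $W\ge0$ and $\sum_jW_{ij}\le1/2$ for every $i$;
- $\mathcal L_\pm$, where $\sum_j|W_{ij}|\le1/2$ for every $i$, so that dissimilar pairs may carry negative weights;
- $\mathcal Q$, where the only restriction is that $A$ has spectral norm at most one.

**Table 1.** Worst-case number of products needed for an $\epsilon$-solution, for fixed $r,\rho,\gamma$. Other computation is not counted. The lower bounds use $n$ polynomial in $1/\epsilon$.

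| Class | Deterministic | Randomized |
|---|---|---|
| $\mathcal L_+$ | order $\epsilon^{-2}$ | $O(\epsilon^{-1}\log^{3/2}n)$ |
| $\mathcal L_\pm$ | order $\epsilon^{-2}$ | $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-1}\log^{3/2}n)$ |
| $\mathcal Q$ | order $\epsilon^{-2}$ | order $\epsilon^{-2}$ |

### 1.1. Our Contributions

Firstly, we show that no deterministic method improves the exponent in [19, Theorem 4], even on $\mathcal L_+$ (Theorem 1). This holds for every fixed $r,\rho,\gamma$. The method may know the penalty, query vectors off the manifold, and compute without limit.

Secondly, we show that randomization does improve the exponent, from two to one up to logarithms, on $\mathcal L_+$ and $\mathcal L_\pm$ (Theorem 3). This requires the global solution of one explicit subproblem. If all nonconvex subproblems are left to MGBO and the initial gap is bounded, we obtain the exponent $4/3$.

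Thirdly, we determine the limits of randomization (Theorem 2). The exponent one is optimal on $\mathcal L_\pm$, and the exponent returns to two on $\mathcal Q$. We do not determine the optimal randomized exponent on $\mathcal L_+$.

### 1.2. Related Work

The rate in [19] follows the analysis of Boumal, Absil and Cartis [4]. Carmon, Duchi, Hinder and Sidford [6] proved that $\epsilon^{-2}$ is optimal for general smooth functions, for deterministic and randomized methods alike. We borrow their idea of a chain that must be discovered one link at a time. Their instances are nonquadratic and are hidden by a rotation. Neither device is available for (2), and Theorem 3 shows that their randomized bound fails on $\mathcal L_\pm$.

Nonconvex quadratics over a ball can be minimized at accelerated rates [5]. Over a box, computing a KKT point is CLS-complete [7], a statement about running time at exponentially small tolerances. Randomized lower bounds from planted Gaussian matrices were developed for eigenvectors by Simchowitz, El Alaoui and Recht [17], and for convex quadratics by Simchowitz [16]. We use their Gaussian conditioning argument and, like them, track the overlap of the queries with a planted vector. Zhang et al. [20] reveal directions sequentially across quadratic blocks to obtain randomized lower bounds for Hessian-Lipschitz functions. Randomization is known to be essential for estimating extreme eigenvalues [12], which is a global task, unlike (3).

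Our deterministic bound combines a resisting oracle [13] with vertex rounding in the manner of Beck and Fiala [3]. Our algorithm first learns an approximation of $A$. Jambulapati et al. [9, 10] recover spectral approximations of Laplacians from products, with polynomial dependence on the inverse accuracy. Amsel et al. [1] treat general matrix families in the Frobenius norm. Since we need signed weights and an explicit exponent, we prove the required recovery lemma, using a Gaussian sketch as in [2]. The optimization phase is a difference-of-convex iteration [15].

### 1.3. Organization

Section 2 fixes the notation and the oracle model. Section 3 gives the lower bounds, Section 4 the algorithm, and Section 5 the conclusions. The proofs are in Appendix A.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a vector, $\|\cdot\|_\infty$ is the largest absolute entry, and for a matrix it is the largest absolute row sum. A symmetric matrix satisfies $\|A\|\le\|A\|_\infty$, and $\|A\|_\infty\le1$ on $\mathcal L_\pm$.

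### 2.1. The Manifold and the Penalty

By [19, Lemmas 2 and 3], $\mathcal B_e(n,r)$ is a compact embedded submanifold with normal space $\{XS+e\xi^\top\mid S=S^\top,\ \xi\in\mathbb R^r\}$ at $X$. The Riemannian gradient depends only on the restriction of a function to this manifold.

Put $\beta:=\rho/\gamma$ and $Y:=\sqrt nX$. By [19, Lemma 5], $n\rho\,\mathrm{env}_{\gamma h}(X)=\sum_{i,j}\phi(Y_{ij})$, where $\phi(0)=0$ and

$$
\psi(y):=\phi'(y)=\mathrm{sgn}(y)\min\{\beta(|y|-1)_+,\ \rho\sqrt n\}. \tag{4}
$$

The function $\psi$ is odd, nondecreasing and $\beta$-Lipschitz. We apply it to vectors and matrices entrywise.

### 2.2. The Oracle Model

An algorithm is given $n,r,\rho,\gamma,\epsilon$ and $X^0$. It adaptively chooses vectors $x\in\mathbb R^n$, receives the exact products $Ax$, and returns a point of $\mathcal B_e(n,r)$. Its choices are arbitrary measurable functions of the earlier answers and, if it is randomized, of an independent seed.

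### 2.3. Auxiliary Box Programs

The lower bounds pass through quadratics $q(z)=\frac12z^\top Cz+g^\top z$ on $[0,1]^N$, with $C$ symmetric.

**Definition 1.** Let $1\le w\le N$ and $K\ge1$. The quadratic $q$, together with a norm $\|\cdot\|_*$ on $\mathbb R^N$, is a *$(w,K)$-program* if, for all $x,y\in\mathbb R^N$:

(i) $|x|\le|y|$ entrywise implies $\|x\|_*\le\|y\|_*$, and moreover $\|e\|_*\le1$ and $\|x\|_*\le\|x\|/\sqrt w$;

(ii) $\|C\|\le K$, $\|Cx\|_*\le K\|x\|_*$ and $\|g\|_\infty\le1$.

A point $z\in[0,1]^N$ is *$\eta$-critical* if $\|\nabla q(z)+\zeta\|_*\le\eta$ for some $\zeta$ in the normal cone of $[0,1]^N$ at $z$.

## 3. Lower Bounds for Problem (2)

### 3.1. Embedding a Box Program

The constraints of (2) couple all coordinates through their multipliers, and a small change in these could overwhelm a weak embedded problem. We prevent this with two extra blocks of rows. The first settles outside the box. This forces the second to lie inside the box, where stationarity makes every multiplier $O(\epsilon)$.

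**Proposition 1.** *Fix $r,\rho,\gamma,K$ and $\eta>0$. There is $\nu\in(0,1)$ such that for each $N$ there are $n\le2N/\nu$ with $n\equiv N\pmod{2^r}$, a point $X^0\in\mathcal B_e(n,r)$, and a map $\mathcal Z:\mathcal B_e(n,r)\to[0,1]^N$ with the following property. Every $(w,K)$-program on $[0,1]^N$ and every $\theta\in(0,\nu/100]$ determine a matrix $A\in\mathcal Q$ such that:*

*(i) given $g$ and $Ce$, a product with $A$ costs one product with $C$;*

*(ii) if $\theta(\|C\|_\infty+2)\le1/100$, then $A\in\mathcal L_\pm$, and if in addition all $C_{ij}\le2/N$, then $A\in\mathcal L_+$;*

*(iii) $\Theta(X^0)-\min\Theta\le1$;*

*(iv) if $\epsilon\le\nu\theta\sqrt{w/N}$ and $X$ is an $\epsilon$-solution, then $\mathcal Z(X)$ is $\eta$-critical.*

### 3.2. Deterministic Methods

Let $T\ge20$, $w=100T^2$ and $N=Tw$. Consider vectors $u_1,\dots,u_T\in[0,1]^N$ with $\sum_tu_t=e$ and $e^\top u_t=w$, where $u_1$ is the indicator of the first $w$ coordinates. They describe $T$ hidden clusters arranged along a path. Put $m_t(x):=u_t^\top x/w$, $m_0:=m_1$, $m_{T+1}:=m_T$ and $\bar x:=e^\top x/N$. Define

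$$
Cx:=2\bar x\,e-\sum_{t=1}^T\big(m_{t-1}(x)+m_{t+1}(x)\big)u_t,\qquad g:=\tfrac12e-u_1,\qquad\|x\|_*:=\max_tm_t(|x|). \tag{5}
$$

**Lemma 1.** *The data (5) form a $(w,4)$-program with $\|C\|_\infty\le4$ and all $C_{ij}\le2/N$. For every deterministic algorithm that uses at most $T/20-1$ products with $C$, the vectors $u_t$ can be chosen so that its output is not $10^{-3}$-critical.*

**Theorem 1.** *Fix $r\ge1$ and $\rho,\gamma>0$. There are $c,\epsilon_0>0$ such that for every $\epsilon\in(0,\epsilon_0]$ there are $n=O(\epsilon^{-6})$ and $X^0\in\mathcal B_e(n,r)$ with the following property. Every deterministic algorithm that uses at most $c\epsilon^{-2}$ products fails to return an $\epsilon$-solution for some $A\in\mathcal L_+$.*

**Remark 1.** In the hard instances of Theorems 1 and 2, the initial gap is at most one and $\nabla\Theta$ is $(2+\beta)$-Lipschitz. Moreover $2^r$ divides $n$, so (1) is feasible: list every sign vector equally often. In particular, MGBO with any deterministic step-size rule, memory length and retraction needs $\Omega(\epsilon^{-2})$ evaluations in the worst case to find an $\epsilon$-solution.

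### 3.3. Randomized Methods

Against randomized queries we conceal the links of the chain with noise. Fix an absolute constant $\lambda>0$ such that

$$
50s^{4/3}\le s/100+\lambda s^2/2\qquad(0\le s\le1). \tag{6}
$$

Then fix $p\in(0,1/400]$ so small that

$$
11\lambda p\le1/20,\qquad100(11p)^{4/3}\le p/100. \tag{7}
$$

Let $w=c_1T$, where $c_1$ is a sufficiently large absolute integer, and let $N=Tw$. Split $z\in\mathbb R^N$ into blocks $z_1,\dots,z_T\in\mathbb R^w$. Let $u_1,\dots,u_T\in\{0,1\}^w$ have Bernoulli($p$) entries, and let $Z_1,\dots,Z_{T-1}\in\mathbb R^{w\times w}$ have standard Gaussian entries, all independent. Define $\|x\|_*:=\max_t\|x_t\|/\sqrt w$ and

$$
H_t:=\frac{u_{t+1}u_t^\top}{pw}+\frac{5Z_t}{\sqrt w},\qquad
q(z):=\sum_{t=1}^T\Big[\frac{e^\top z_t}4+\frac{\lambda(e^\top z_t)^2}{2w}\Big]-\sum_{t=1}^{T-1}z_{t+1}^\top H_tz_t-u_1^\top z_1. \tag{8}
$$

The next two lemmas show that every critical point correlates with $u_T$, and that such a correlation cannot be found quickly.

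**Lemma 2.** *Let $K=\lambda+33$. On an event $\mathcal G$ whose probability tends to one as $T\to\infty$, (8) is a $(w,K)$-program with $\|C\|_\infty\le K\sqrt w$, and every $(p/100)$-critical point satisfies*

$$
u_T^\top z_T>3p\sqrt w\,\|z_T\|. \tag{9}
$$

**Lemma 3.** *If an algorithm is given $u_1$ and uses at most $T-2$ products with $C=\nabla^2q$, then its output satisfies (9) with probability at most $T^2\exp(-p^4w)$.*

**Theorem 2.** *Fix $r\ge1$ and $\rho,\gamma>0$. There are $c,\epsilon_0>0$ such that the following hold for every $\epsilon\in(0,\epsilon_0]$.*

*(i) For some $n=O(\epsilon^{-2})$ and $X^0$, every randomized algorithm that uses at most $c\epsilon^{-1}$ products returns an $\epsilon$-solution with probability at most $1/10$ for some $A\in\mathcal L_\pm$.*

*(ii) For some $n=O(\epsilon^{-4})$ and $X^0$, every randomized algorithm that uses at most $c\epsilon^{-2}$ products returns an $\epsilon$-solution with probability at most $1/10$ for some $A\in\mathcal Q$.*

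## 4. A Randomized Manifold Method for Problem (2)

The method spends part of its budget on a coarse model of $A$.

**Lemma 4.** *Let $A$ be symmetric with $\|A\|_\infty\le1$, and let $\delta\in(0,1)$. A randomized procedure using $O(\delta^{-2}\log^3n)$ products returns a symmetric $\widehat A$ such that $\|A-\widehat A\|\le\delta$ with probability at least $1-1/n$. It solves only convex subproblems.*

Given $\widehat A$ and an iterate $X^k$, define

$$
\Theta_k(X):=\Theta(X)+\mathrm{tr}\big((X-X^k)^\top(\widehat A+\delta I-A)(X-X^k)\big). \tag{10}
$$

The unknown term $\mathrm{tr}(X^\top AX)$ cancels in (10). Hence $\Theta_k$ is known completely once $AX^k$ has been computed.

**Algorithm 1** (Majorized manifold method)

1. Choose $\delta\in(0,1]$. If $\delta=1$, set $\widehat A=0$. Otherwise compute $\widehat A$ by Lemma 4.
2. For $k=0,1,2,\dots$:
   - Compute $AX^k$. If $\|\mathrm{grad}\,\Theta(X^k)\|_F\le\epsilon$, return $X^k$.
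   - Find $X^{k+1}\in\mathcal B_e(n,r)$ with $\Theta_k(X^{k+1})\le\Theta_k(X^k)$ and $\|\mathrm{grad}\,\Theta_k(X^{k+1})\|_F\le\epsilon/2$.

The last step needs no products with $A$: one may take an accepted iterate of MGBO applied to $\Theta_k$. We say that the algorithm has a *global start* if $X^1$ is a global minimizer of $\Theta_0$. We make no claim about the running time of that step.

**Theorem 3.** *Let $n>r\ge1$, $\rho,\gamma>0$, $\epsilon\in(0,1]$ and $X^0\in\mathcal B_e(n,r)$. For suitable $\delta$, Algorithm 1 returns an $\epsilon$-solution within the following numbers of products, where the implied constants are absolute.*

*(i) If $\|A\|\le1$, then with a global start it uses $O(r^2\epsilon^{-2})$ products, deterministically.*

*(ii) If $\|A\|_\infty\le1$, then with a global start it uses $O(r\epsilon^{-1}\log^{3/2}n)$ products, with probability at least $1-1/n$.*

*(iii) If $\|A\|_\infty\le1$ and a positive bound $\Delta\ge\Theta(X^0)-\min\Theta$ is given, then without a global start it uses $O(r+(r\Delta)^{2/3}\epsilon^{-4/3}\log n)$ products, with probability at least $1-1/n$.*

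Theorems 1–3 give all entries of Table 1. In the dimension of Theorem 1, deterministic methods need $\Omega(\epsilon^{-2})$ products on $\mathcal L_+$, while $O(\epsilon^{-1}\log^{3/2}(1/\epsilon))$ suffice with randomization.

## 5. Conclusions

For fixed code length and penalty parameters, the exponent of MGBO on problem (2) is optimal among deterministic methods that access the graph through products. Randomized methods can halve it when the absolute weighted degrees are bounded, and on signed graphs they can do no better. Two questions remain open. One is whether nonnegative weights allow a randomized exponent below one. The other is whether the exponent one can be attained in polynomial time.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Implied constants depend only on $r,\rho,\gamma,K$, and $\nu$ is taken sufficiently small in terms of these and $\eta$.

**Construction.** Set

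$$
\kappa:=\min\Big\{\frac\beta2,\frac\rho2,\frac1{100r}\Big\},\qquad a:=\frac\beta{\beta-\kappa}\in(1,2],\qquad\tau_0^2:=\frac1{5(r+1)}.
$$

Define $\alpha\in(0,1)$ by $\alpha a^2+(1-\alpha)\tau_0^2=1$. Then $\alpha a^2\ge0.9$ and $\alpha\ge0.225$. Obtain $n_1$ and $n_2$ by rounding $\alpha N/\nu$ and $(1-\alpha)N/\nu$ up to multiples of $2^r(r+1)$, and let $n:=n_1+n_2+N$. Then

$$
N/\nu\le n\le2N/\nu,\qquad n_1/n=\alpha+O(\nu)\ge1/5,\qquad n_2/n=1-\alpha+O(\nu).
$$

Define $\tau>0$ by $n_1a^2+n_2\tau^2=n$, so that $\tau^2=\tau_0^2+O(\nu)$.

Let $\chi\in\{-1,1\}^{n_1\times r}$ list every sign vector equally often, let $\chi_1$ be its first column, and put $P_1:=\chi\chi^\top/n_1$. Divide the next $n_2$ coordinates into $r+1$ equal groups, and let $P_2$ average within each group. Choose $V\in\mathbb R^{n_2\times r}$ with $P_2V=V$, $V^\top e=0$ and $V^\top V=n_2I$. Its entries are at most $\sqrt{r+1}$ in absolute value. With $b:=Ce+2g$ and $P_0:=I-ee^\top/n$, define

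$$
X^0:=\frac1{\sqrt n}\begin{pmatrix}a\chi\\ \tau V\\0\end{pmatrix},\qquad
M:=\begin{pmatrix}-\kappa P_1&0&\frac\theta{an_1}\chi_1b^\top\\0&\kappa(I-P_2)&0\\ \frac\theta{an_1}b\chi_1^\top&0&\theta C\end{pmatrix},\qquad
A:=\tfrac12P_0MP_0+\tfrac1{10}P_0.
$$

Then $X^0\in\mathcal B_e(n,r)$, and (i) holds. Note that $\|b\|\le(K+2)\sqrt N$, $\|b\|_*\le K+2$ and $\|b\|_\infty\le\|C\|_\infty+2$.

Superscripts $1,2,3$ on $Y$, $y$ and $\Gamma$ will denote the three blocks of rows. Put $\sigma(y):=\chi_1^\top y^1/(an_1)$. Given $X$, let $y$ be the first column of $[Y,-Y]$ that maximizes $\sigma$. Let $\widetilde y$ be the projection of $y^3$ onto $[-1,1]^N$, and set $\mathcal Z(X):=(\widetilde y+e)/2$.

**The class of $A$.** We have $Ae=0$, so $A$ is the Laplacian of the weights $W_{ij}=-A_{ij}$, $i\ne j$. Also $\|M\|\le\kappa+\theta(2K+2)\le1$, so $A\in\mathcal Q$.

Under the first hypothesis of (ii), inspection of the three block rows gives $\|M\|_\infty\le1/50$. Hence $P_0MP_0$ differs from $M$ by at most $3/(50n)$ in each entry. This gives $\sum_{j\ne i}|A_{ij}|\le2/50+1/10<1/2$.

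Under both hypotheses, every off-diagonal entry of $M$ is at most

$$
\max\{\kappa r/n_1,\ \theta\|b\|_\infty/n_1,\ 2\theta/N\}\le1/(20n).
$$

Thus $nA_{ij}\le\frac12(\frac1{20}+\frac3{50})-\frac1{10}<0$ for $i\ne j$, which proves (ii).

**The sublevel set.** On the manifold, $n\Theta(X)$ equals a constant plus the sum, over the columns $y$ of $Y$, of

$$
\mathcal E(y):=\tfrac12y^\top My+\sum_i\phi(y_i).
$$

All entries of $Y$ lie in $[-\sqrt n,\sqrt n]$. For $t$ in this interval, (4) gives

$$
|\psi(t)|\ge2\kappa(|t|-1)_+,\qquad\phi(t)\ge\kappa(|t|-1)_+^2\ge\kappa(t^2/2-1). \tag{11}
$$

Let $\omega(t):=\phi(t)-\kappa t^2/2$. On $[1,\sqrt n]$ we have $\omega'(t)=\min\{(\beta-\kappa)(t-a),\ \rho\sqrt n-\kappa t\}$. This is at least $\kappa(t-a)$ for $t\ge a$, and at most $\kappa(t-a)$ for $t\le a$. Since $\omega$ is even and decreases on $[0,1]$,

$$
\omega(t)-\omega(a)\ge\tfrac\kappa2(1-1/a)^2(|t|-a)^2\qquad(|t|\le\sqrt n).
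$$

Now write

$$
\begin{aligned}
\mathcal E(y)={}&\tfrac\kappa2\|(I-P_1)y^1\|^2+\sum_i\omega(y^1_i)+\tfrac\kappa2\|(I-P_2)y^2\|^2+\sum_i\phi(y^2_i)\\
&+\theta\big(\tfrac12\langle y^3,Cy^3\rangle+\sigma(y)b^\top y^3\big)+\sum_i\phi(y^3_i).
\end{aligned}
$$

We have $|\sigma(y)|\le3$ and $\theta K\le\kappa/4$. By (11), the second line is therefore at least $\frac\kappa4\|y^3\|^2-O(N)$. Every column of $\sqrt nX^0$ has $\mathcal E=n_1\omega(a)$. Hence $\Theta\ge\Theta(X^0)-O(\nu)$ on the manifold, which proves (iii). Moreover, $\Theta(X)\le\Theta(X^0)$ implies

$$
\|(I-P_1)Y^1\|_F^2+\sum_{i,j}(|Y^1_{ij}|-a)^2+\|(I-P_2)Y^2\|_F^2+\|Y^3\|_F^2=O(\nu n). \tag{12}
$$

From now on, let $X$ be as in (iv). Write $P_1Y^1=\chi Q$, and let $v$ be a column of $Q$. Each $s\in\{-1,1\}^r$ fills $2^{-r}n_1$ rows of $\chi$, so (12) gives $(s^\top v)^2=a^2+O(\sqrt\nu)$. Averaging over $s$ against $1$ and $s_is_j$ yields

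$$
\|v\|^2=a^2+O(\sqrt\nu),\qquad v_iv_j=O(\sqrt\nu)\quad(i\ne j).
$$

Consequently $\|Y^1-a\chi Q_0\|_F=O(\sqrt{\nu n})$ for a matrix $Q_0$ whose columns are signed coordinate vectors. If two of them were parallel, then $\|Y^1\|^2\ge(2\alpha a^2-O(\sqrt\nu))n>n$, contradicting $Y^\top Y=nI$. Thus $Q_0$ is a signed permutation matrix. In particular, the column selected by $\mathcal Z$ has $\sigma(y)=1+O(\sqrt\nu)$.

Put $R:=P_2Y^2$ and $D:=Y^2-R$. The constraints $Y^\top Y=nI$ and $Y^\top e=0$ now give

$$
R^\top R=n_2\big(\tau_0^2I+O(\sqrt\nu)\big),\qquad R^\top e=O(\sqrt\nu\,n).
$$

So the least singular value of $[R,e]$ is at least $\tau_0\sqrt{n_2}/2$. Also $R_{ij}^2\le(r+1)(\tau_0^2+O(\sqrt\nu))<1$, so $\psi(R)=0$. It follows that

$$
\|\psi(Y^2)\|_F\le\beta\|D\|_F,\qquad\langle\psi(Y^2),D\rangle\ge0.
$$

**The multipliers.** There are a symmetric $S$ and a vector $\xi$ such that

$$
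\Gamma:=\sqrt n\,\mathrm{grad}\,\Theta(X)=MY+\psi(Y)-YS-e\xi^\top,\qquad\|\Gamma\|_F\le\epsilon\sqrt n.
$$

The second block reads

$$
\kappa D+\psi(Y^2)-(R+D)S-e\xi^\top=\Gamma^2. \tag{13}
$$

Applying $P_2$ gives $\|RS+e\xi^\top\|_F\le\epsilon\sqrt n+\beta\|D\|_F$. Therefore

$$
\|S\|_F+\|\xi\|=O(\epsilon+\|D\|_F/\sqrt n). \tag{14}
$$

By (12) and $\epsilon\le\nu$, this implies $\|S\|\le\kappa/2$. The inner product of (13) with $D$ then gives $\frac\kappa2\|D\|_F\le\epsilon\sqrt n$. Substituting into (14) shows that $\|S\|_F+\|\xi\|=O(\epsilon)$, and hence

$$
\|MY+\psi(Y)\|_F=O(\epsilon\sqrt n). \tag{15}
$$

**The third block.** Let $y$ be the selected column, $z:=\mathcal Z(X)$ and $d:=y^3-\widetilde y$. By (15) and the oddness of $\psi$, the vector $f:=\theta(Cy^3+\sigma(y)b)+\psi(y^3)$ satisfies

$$
\|f\|_*=O(\epsilon\sqrt{n/w})=O(\theta\sqrt\nu).
$$

By (11) and Definition 1,

$$
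2\kappa\|d\|_*\le\|\psi(y^3)\|_*\le O(\theta)+\theta K\|d\|_*,
$$

so $\|d\|_*=O(\theta)$. Since $2\nabla q(z)=C\widetilde y+b$, we obtain

$$
\|2\nabla q(z)+\psi(y^3)/\theta\|_*=\|f/\theta-Cd+(1-\sigma(y))b\|_*=O(\sqrt\nu).
$$

The vector $\psi(y^3)$ lies in the normal cone of $[0,1]^N$ at $z$. This proves (iv) for small $\nu$. ∎

### A.2. Proof of Lemma 1

The matrix $\frac2Nee^\top-C$ is symmetric and nonnegative, with all row sums equal to two. This gives $\|C\|_\infty\le4$ and $C_{ij}\le2/N$. The remaining conditions of Definition 1 follow from $\|Cx\|_\infty\le4\|x\|_*$ and $\|u_t\|^2\le w$.

**The adversary.** Denote the queries by $x^1,x^2,\dots$. Regard the output $z\in[0,1]^N$ as a last query $x^\ell$, where $\ell\le T/20$, and put $x^k=0$ for $k>\ell$. Write $\pi_k:=e-u_1-\dots-u_k$. On receiving $x^k$, for $k\le T-1$, choose $u_{k+1}$ to be a vertex of

$$
\Big\{u\ \Big|\ 0\le u\le\pi_k,\quad u^\top x=\frac{\pi_k^\top x}{T-k}\ \text{ for }x\in\{e,x^1,\dots,x^k\}\Big\}.
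$$

This polytope contains $\pi_k/(T-k)$. By induction $e^\top u_t=w$ for all $t$, and the last step forces $u_T=\pi_{T-1}$.

The constraints also show that $\pi_k^\top x^j/(T-k)$ is the same for all $k$ with $j\le k\le T-1$. Hence

$$
m_t(x^j)=\mu_j:=\frac{\pi_j^\top x^j}{(T-j)w}\qquad\text{for all }t>j. \tag{16}
$$

In $Cx^k$, the terms of the sum in (5) with $t\ge k+2$ thus add up to $2\mu_k\pi_{k+1}$. So $Cx^k$ is determined by $u_1,\dots,u_{k+1}$, and the adversary can answer consistently.

At a vertex, at most $k+1$ coordinates lie strictly between their bounds. Over all steps, this concerns at most $T^2=w/100$ coordinates. Every other coordinate is assigned wholly to one cluster. Hence each set $I_t:=\{i\mid(u_t)_i=1\}$ has at least $0.99w$ elements.

**The output.** Suppose that $z$ is $10^{-3}$-critical, and write $m_t=m_t(z)$. On $I_t$, the gradient $\nabla q(z)$ has the constant value

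$$
\varphi_t:=\tfrac12+2\bar z-m_{t-1}-m_{t+1}-\mathbf 1_{\{t=1\}}.
$$

If $\varphi_t\ge0.1$, then every $i\in I_t$ with $z_i>0$ has $(\nabla q(z)+\zeta)_i\ge0.1$. There are at most $0.01w$ such indices, so $m_t\le0.02$. In the same way, $\varphi_t\le-0.1$ implies $m_t\ge0.98$.

By (16), $m_t=\mu_\ell$ for all $t>\ell$, so $|\bar z-\mu_\ell|\le\ell/T\le0.05$. Thus $\varphi_T=\frac12+2(\bar z-\mu_\ell)\ge0.4$. This gives $m_T=\mu_\ell\le0.02$ and $\bar z\le0.07$. But then $\varphi_1\le-0.36$, and $m_{t-1}\ge0.98$ implies $\varphi_t\le-0.34$. Induction gives $m_T\ge0.98$, a contradiction. ∎

### A.3. Proof of Theorem 1

Apply Proposition 1 with $K=4$, $\eta=10^{-3}$ and $\theta=\nu/600$. Let $T$ be the largest multiple of $2^r$ with $T\le(\nu\theta/\epsilon)^2$. Every program (5) then yields a matrix $A\in\mathcal L_+$, with $n=O(T^3)$.

An algorithm for (2) that uses at most $T/20-2$ products can be simulated with at most $T/20-1$ products with $C$, including $Ce$. If it always returned an $\epsilon$-solution, then applying $\mathcal Z$ to its output would contradict Lemma 1. ∎

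### A.4. Proof of Lemma 2

Let $\mathcal G$ be the event that, for every $t$, we have $|e^\top u_t-pw|\le pw/10$, $\|Z_t\|\le3\sqrt w$, and

$$
\frac5{\sqrt w}|y^\top Z_tx|\le50s^{4/3}w\quad\text{whenever }s\in[p,1],\ \ x,y\in[0,1]^w,\ \ e^\top x,\,e^\top y\le sw. \tag{17}
$$

For each $t$, the first two conditions fail with probability $\exp(-\Omega(w))$. This follows from Hoeffding's inequality [8] and the bound $\mathbb P(\|Z_t\|>2\sqrt w+x)\le\exp(-x^2/2)$ (see [14]).

For (17), assume $pw\ge1$ and put $j=\lceil sw\rceil\le2sw$. It suffices to consider vertices of $\{x\in[0,1]^w\mid e^\top x\le j\}$. These are zero-one vectors, and there are at most $(3w/j)^j$ of them. For each pair, $y^\top Z_tx$ is Gaussian with variance at most $j^2$. By a union bound, all pairs satisfy

$$
|y^\top Z_tx|\le j\sqrt{6j\log(3w/j)}
$$

except with probability $2\cdot3^{-j}$. Since $\log(3w/j)\le2(w/j)^{1/3}$, this implies (17). Summing over $j\ge pw$ and over $t$ shows that $\mathbb P(\mathcal G)\to1$.

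On $\mathcal G$, the matrix $C$ is block tridiagonal. Its diagonal blocks have norm $\lambda$, and $\|H_t\|\le16.1$. This gives the conditions of Definition 1 and $\|C\|_\infty\le K\sqrt w$.

Let $z$ be $(p/100)$-critical. Put $m_t:=u_t^\top z_t/(pw)\in[0,1.1]$, $m_0:=1$ and $m_{T+1}:=0$. Omitting noise terms whose indices are out of range,

$$
\nabla_tq(z)=\Big(\frac14+\frac{\lambda e^\top z_t}w\Big)e-(m_{t-1}+m_{t+1})u_t-\frac5{\sqrt w}\big(Z_{t-1}z_{t-1}+Z_t^\top z_{t+1}\big).
$$

Criticality implies

$$
\langle\nabla_tq(z),z'-z_t\rangle\ge-pw/100\qquad\text{for all }z'\in[0,1]^w. \tag{18}
$$

Let $s:=\max_te^\top z_t/w$. If $s\ge p$, take $z'=0$ in a block attaining the maximum. By (17) and (6),

$$
s/4+\lambda s^2\le2.42p+s/50+\lambda s^2+p/100.
$$

So $s\le11p$ in all cases.

Suppose next that $m_{t-1}\ge1/2$. Let $d$ be the entrywise product of $u_t$ and $e-z_t$, so that $u_t^\top d=e^\top d\le11pw$. Take $z'=z_t+d$ in (18). By (7) and (17),

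$$
-\frac{pw}{100}\le\Big(\frac14+\frac1{20}-\frac12\Big)e^\top d+\frac{pw}{100}.
$$

Hence $e^\top d\le pw/10$ and $m_t=(e^\top u_t-e^\top d)/(pw)\ge0.8$.

By induction, $u_T^\top z_T\ge pw/2$. Also $\|z_T\|^2\le11pw$. Therefore $u_T^\top z_T/\|z_T\|\ge\sqrt{pw/44}>3p\sqrt w$, because $p\le1/400$. ∎

### A.5. Proof of Lemma 3

Fix the seed of the algorithm, and regard its output as query number $T-1$.

**Reduction to independent noise.** Apply the Gram–Schmidt process within each block, choosing a new direction by a fixed rule if a query supplies none. This gives orthonormal vectors $x_{t,1},\dots,x_{t,T-1}$. Each $x_{t,k}$ is determined before round $k$, and the first $k$ of them span a space containing block $t$ of the first $k$ queries. Let $\Pi_{t,k}$ be the projector onto this space.

Put $\mu:=1/(5p\sqrt w)$ and $G_t:=\sqrt wH_t/5=Z_t+\mu u_{t+1}u_t^\top$. We may let round $k$ reveal $G_tx_{t,k}$ and $G_t^\top x_{t+1,k}$ for every $t$. These are determined by the earlier rounds together with

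$$
(I-\Pi_{t+1,k-1})G_tx_{t,k}\quad\text{and}\quad(I-\Pi_{t,k})G_t^\top x_{t+1,k}. \tag{19}
$$

Given all the $u_t$ and the earlier rounds, the matrices $(I-\Pi_{t+1,k-1})Z_t(I-\Pi_{t,k-1})$ are independent standard Gaussian matrices between the corresponding subspaces. This follows by induction on $k$. Indeed, in orthonormal bases beginning with $x_{t+1,k}$ and $x_{t,k}$, (19) reads the first column and the rest of the first row, and leaves all other entries unread.

Consequently, the joint law of the $u_t$ and the queries is unchanged if we produce (19) by projecting the observations

$$
y_{s\to t,k}:=\mu\langle u_s,x_{s,k}\rangle u_t+\xi_{s\to t,k}\qquad(|s-t|=1), \tag{20}
$$

where the $\xi$'s are independent standard Gaussian vectors. We work with (20).

Fix $t\ge2$ and $1\le k\le T-1$. Let $F_{t,k}$ be the event that

$$
\|\Pi_{t,k}u_t\|>3p\sqrt w,\quad\text{while}\quad\|\Pi_{s,k-1}u_s\|\le3p\sqrt w\ \text{ for each }s\text{ adjacent to }t.
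$$

We claim that $\mathbb P(F_{t,k})\le\exp(-p^4w)$. Condition on all $u_s$ with $s\ne t$, and write $u=u_t$. The event then depends only on $u$ and the first $k-1$ rounds.

**Removing the outgoing observations.** Given the past, $y_{t\to s,j}$ depends on $u$ only if $u_s\ne0$, and then only through its component along $u_s$. This component has law $N(m,1)$ with $m=\mu\|u_s\|\langle u,x_{t,j}\rangle$. There are at most $2T$ such components. By orthonormality, their means always satisfy $\sum m^2\le2\mu^2w^2\le w/p^2$.

Let $\mathbb P'$ be the law obtained by drawing these components independently from $N(0,\sigma^2)$ instead, where $\sigma^2:=1+p^{-6}$. The density of $N(m,1)$ is everywhere at most $\sigma\exp(m^2/(2(\sigma^2-1)))$ times that of $N(0,\sigma^2)$. Multiplying the conditional densities gives

$$
\mathbb P(F_{t,k})\le\sigma^{2T}\exp(p^4w/2)\,\mathbb P'(F_{t,k}). \tag{21}
$$

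**The incoming observations.** Under $\mathbb P'$, the vector $u$ enters only through the observations $y_{s\to t,j}$. Each has the form $y=\vartheta u+\xi$, where the scalar $\vartheta$ is determined by the past. On $F_{t,k}$ we have $\sum\vartheta^2\le18\mu^2p^2w<1$.

If one of the first $k-1$ rounds would take $\sum\vartheta^2$ above one, stop before that round and set $\Pi:=0$. Otherwise stop after round $k-1$ and set $\Pi:=\Pi_{t,k}$. In either case, append one more observation $\vartheta u+\xi$ that makes $\sum\vartheta^2$ exactly one. Then

$$
\mathbb P'(F_{t,k})\le\mathbb P'(\|\Pi u\|>3p\sqrt w).
$$

Put $v:=\sum\vartheta y=u+\sum\vartheta\xi$. Given $u$, the vector $\sum\vartheta\xi$ is standard Gaussian. To see this, note that for each $x\in\mathbb R^w$ the partial products of the factors $\exp(\mathrm i\vartheta x^\top\xi+\vartheta^2\|x\|^2/2)$ form a bounded martingale.

As a function of $u$, the likelihood of all observations is proportional to

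$$
\exp(v^\top u-\|u\|^2/2)=\prod_iL_i^{u_i},\qquad L_i:=\exp(v_i-1/2),
$$

where $u_i$ now denotes the $i$th entry of $u$. Given the observations, these entries are therefore independent Bernoulli variables with means $\pi_i=pL_i/(1-p+pL_i)$. The $\pi_i\in[0,1]$ are themselves independent, and

$$
\mathbb E'\pi_i^2=\mathbb E'[\pi_iu_i]\le\frac{p^2}{1-p}\,\mathbb E'[L_i\mid u_i=1]=\frac{p^2\exp(1)}{1-p}\le3p^2.
$$

Hoeffding's inequality gives $\mathbb P'(\|\pi\|>2p\sqrt w)\le\exp(-2p^4w)$.

Given the observations, $\Pi$ is fixed and has rank at most $T$. Take a $1/2$-net of at most $5^T$ unit vectors in its range. A second application of Hoeffding's inequality gives

$$
\mathbb P'\big(\|\Pi(u-\pi)\|>p\sqrt w\big)\le5^T\exp(-p^2w/2).
$$

Together with (21), these bounds yield

$$
\mathbb P(F_{t,k})\le2(5\sigma^2)^T\exp(-3p^4w/2)\le\exp(-p^4w)
$$

when $w=c_1T$ with $c_1$ large. This proves the claim.

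**Conclusion.** Except with probability $T^2\exp(-p^4w)$, no event $F_{t,k}$ occurs. Since $\Pi_{t,0}=0$, induction on $k$ then gives $\|\Pi_{t,k}u_t\|\le3p\sqrt w$ whenever $t>k$. The block $z_T$ of the output lies in the range of $\Pi_{T,T-1}$, so (9) fails. ∎

### A.6. Proof of Theorem 2

Apply Proposition 1 to (8), with $K=\lambda+33$ and $\eta=p/100$. Take

$$
\theta=\frac\nu{100(K+2)\sqrt w}\ \text{ for (i)},\qquad\theta=\frac\nu{100}\ \text{ for (ii)}.
$$

On $\mathcal G$, the matrix $A$ lies in $\mathcal L_\pm$ in the first case and in $\mathcal Q$ in the second. Let $T$ be the largest multiple of $2^r$ with $\epsilon\le\nu\theta/\sqrt T$. Since $w=c_1T$, this $T$ has order $\epsilon^{-1}$ in (i) and $\epsilon^{-2}$ in (ii). In both cases $n=O(T^2)$.

Consider an algorithm that uses at most $T-3$ products with $A$. Outside $\mathcal G$, define $A$ by the same formula and stop the algorithm at the same budget, with an arbitrary output. Given $u_1$, it can be simulated with $T-2$ products with $C$. If $\mathcal G$ occurs and it returns an $\epsilon$-solution $X$, then $\mathcal Z(X)$ satisfies (9), by Proposition 1 and Lemma 2.

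By Lemma 3, its success probability conditional on $\mathcal G$ is at most $T^2\exp(-p^4w)/\mathbb P(\mathcal G)$. This is below $1/10$ for small $\epsilon$. By averaging, the same bound holds for some fixed $A$ in the class. ∎

### A.7. Proof of Lemma 4

If $\delta<1/n$, read $A$ with $n$ products. Otherwise let $\ell:=2\lceil\log n\rceil+2$, so that $n^{1/\ell}\le2$, and let $\|\cdot\|_{(\ell)}$ be the Schatten norm. Let $\mathcal R$ be the convex set of symmetric matrices $F$ with $\|F\|_\infty\le1$. Starting from $A_0=0$, we construct $A_j\in\mathcal R$ with

$$
\|A-A_j\|_{(\ell)}\le d_j:=2(7/8)^{j/\ell}.
$$

Suppose that this holds at step $j$. Write $d=d_j$, $R=A-A_j$, $U=R^{\ell/2}$, $V=R^{\ell/2-1}$ and $H=UV^\top=R^{\ell-1}$. Hölder's inequality gives $\|U\|_F\|V\|_F\le2d^{\ell-1}$. Draw a standard Gaussian $G\in\mathbb R^{n\times k}$, and compute $\widehat H:=(UG)(VG)^\top/k$ with $k\ell/2$ products.

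Let $\zeta:=d/16$. Polarization and the bound $\mathbb P(|\chi_k^2/k-1|>\zeta)\le2\exp(-k\zeta^2/8)$ show that, except with probability $4n^2\exp(-k\zeta^2/8)$,

$$
|\widehat H_{im}-H_{im}|\le\zeta\|U_{i\cdot}\|\,\|V_{m\cdot}\|\qquad\text{for all }i,m.
$$

For $F\in\mathcal R$, the matrix $(|F_{im}|)$ has spectral norm at most one. Hence

$$
|\langle F,\widehat H-H\rangle|\le\zeta\|U\|_F\|V\|_F\le d^\ell/8\qquad\text{for all }F\in\mathcal R. \tag{22}
$$

Let $F$ maximize $\langle\widehat H,F\rangle$ over $\{F\in\mathcal R\mid\|F-A_j\|_{(\ell)}\le d\}$, and put $D:=F-A_j$. Since $A$ is feasible, (22) gives $\langle H,D\rangle\ge\mathrm{tr}R^\ell-d^\ell/4$. Set $A_{j+1}:=A_j+D/(4\ell)\in\mathcal R$.

Expand $\mathrm{tr}(R-D/(4\ell))^\ell$. By Hölder's inequality for Schatten norms, every word of length $\ell$ in $R$ and $D$ has trace at most $d^\ell$ in absolute value. Therefore

$$
\mathrm{tr}(A-A_{j+1})^\ell\le\mathrm{tr}R^\ell-\tfrac14\langle H,D\rangle+\big(\exp(\tfrac14)-\tfrac54\big)d^\ell\le\big(\tfrac34+\tfrac1{16}+\tfrac1{16}\big)d^\ell=d_{j+1}^\ell.
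$$

Stop at the first $J$ with $d_J\le\delta$, so that $J=O(\log^2n)$. Taking $k=O(d_j^{-2}\log n)$ at step $j$ makes the total failure probability at most $1/n$. Since $\sum_{j<J}d_j^{-2}=O(\ell\delta^{-2})$, the number of products is $O(\delta^{-2}\log^3n)$. ∎

### A.8. Proof of Theorem 3

Suppose that $\|A-\widehat A\|\le\delta$. This always holds if $\delta=1$, and otherwise holds with probability at least $1-1/n$. The matrix $P:=\widehat A+\delta I-A$ satisfies $0\preceq P\preceq2\delta I$. Write $\|Z\|_P^2:=\mathrm{tr}(Z^\top PZ)$. By (10) and the choice of $X^{k+1}$,

$$
\Theta(X^{k+1})\le\Theta(X^k)-\|X^{k+1}-X^k\|_P^2
$$

and

$$
\|\mathrm{grad}\,\Theta(X^{k+1})\|_F\le\epsilon/2+2\sqrt{2\delta}\,\|X^{k+1}-X^k\|_P.
$$

Thus all iterates satisfy the second condition in (3). Moreover, either $X^{k+1}$ is returned or that step lowers $\Theta$ by at least $\epsilon^2/(32\delta)$.

With a global start, any minimizer $X^*$ of $\Theta$ gives

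$$
\Theta(X^1)\le\Theta_0(X^1)\le\Theta_0(X^*)\le\min\Theta+8r\delta.
$$

The loop therefore uses $O(r+r^2\delta^2/\epsilon^2)$ products. Taking $\delta=1$ proves (i). Taking $\delta^2=\min\{1,\ \epsilon r^{-1}\log^{3/2}n\}$, and adding the cost of Lemma 4 when $\delta<1$, proves (ii).

Without a global start, the loop uses $O(r+r\delta\Delta/\epsilon^2)$ products. Taking $\delta=\min\{1,\ (\epsilon^2/(r\Delta))^{1/3}\log n\}$ and again adding the cost of Lemma 4 proves (iii). ∎
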